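# Asymptotic efficiency for dense linear functionals in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for sparse regression has concentrated on functionals that can be estimated at the parametric rate. For dense functionals, such as the sum of all coefficients, this rate is out of reach, and Janková and van de Geer left open what can be said about efficiency. We determine the minimax risk of such functionals, including its constant. The design is Gaussian with an arbitrary covariance of bounded spectrum. The sparsity satisfies $s=p^{\alpha+o(1)}$ with $\alpha<1/2$, and $s\log p=o(n)$. The bound combines the Cramér–Rao bounds of many small disjoint sub-models with a threshold defined by an extremal problem for subharmonic functions. It holds when the covariance is known, and it is attained without knowing the covariance or assuming that its inverse is sparse.

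## 1. Introduction

De-sparsifying the Lasso gives asymptotically normal estimators of single regression coefficients when there are more covariates than observations [20, 17, 10]. Janková and van de Geer [9] developed lower bounds against which these estimators can be measured. For a functional $\xi^T\beta$ and design covariance $\Sigma$, their bound on the variance is $\xi^T\Sigma^{-1}\xi/n$. They show that it is attained when $\|\xi\|_1$ is bounded and both $\beta$ and $\Sigma^{-1}$ are sufficiently sparse.

Many natural targets have dense loadings. Examples are the total effect $\sum_j\beta_j$ and the mean response at a new covariate vector. If $\beta\in\mathbb R^p$ has $s$ non-zero entries and sufficiently many loadings are of order one, the optimal error is of order
$$s\sqrt{\log p/n};\tag{1}$$
see [2, 4]. The concluding section of [9] singles out $\sum_j\beta_j$ and leaves open whether there is a theory of asymptotic efficiency for it.

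The order (1) does not distinguish between reasonable procedures, since even the plug-in Lasso achieves it. Nor does it show how correlation between covariates affects the problem. We therefore ask for the exact constant in (1), as a function of $\xi$ and $\Sigma$, and for an estimator that attains it when $\Sigma$ is unknown.

## 2. Our contributions

For a non-empty set $S$ of covariates, let
$$V(S):=\frac{(\xi_S^T\Sigma_{SS}^{-1}\xi_S)^{1/2}}{|S|}.\tag{2}$$
This is the Cramér–Rao standard deviation of the sub-model $S$, divided by the number of coefficients it uses. Let $v_m$ be the largest $v$ for which there are $m$ pairwise disjoint sets with $V(S)\ge v$. For $s=p^{\alpha+o(1)}$, define
$$B(\xi,\Sigma):=\max_{1\le m\le p}v_m\,t(\alpha,b_m),\qquad b_m:=\Big(\frac{\log m}{\log p}-2\alpha\Big)_+,\tag{3}$$
where $t(\cdot,\cdot)$ is a universal function introduced in Section 6. Our main result is that, whenever $\|\xi\|_\infty\le1$, the minimax mean squared error equals
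$$\{B(\xi,\Sigma)^2+o(1)\}\,\frac{s^2\log p}{n}.$$
This holds both for known and for unknown $\Sigma$. For dense loadings $B$ stays away from zero, so the formula is an asymptotic equivalence.

The dependence on the design differs from the parametric case. For the sum of the coefficients, all correlation matrices with bounded spectrum and smallest eigenvalue at least $1/2$ give the same risk,
$$\{\kappa(\alpha)+o(1)\}\,s^2\log(p/s^2)/n.$$
The constant $\kappa(\alpha)$ goes from $2$ at $\alpha=0$ to $4/\pi$ as $\alpha\uparrow1/2$. For every $\alpha>0$ it is smaller than the value $2$ associated with the usual hard threshold.

## 3. Relation to prior work

In the parametric regime, van de Geer [16] extended the analysis of [9] to certain non-sparse precision matrices. Bellec and Zhang [1] obtained asymptotic normality under weaker sparsity conditions when $\Sigma$ is known.

For dense functionals, the results we know of concern rates. In the Gaussian sequence model, Cai and Low [3] found the rate for the sum up to a logarithm. Collier, Comminges and Tsybakov [4] found its exact order, using the hard threshold $\sqrt{2\log(1+p/s^2)}$. Cai and Guo [2] established (1) for confidence intervals in regression. Xie and Huang [19] treat general loadings, in the sequence model and in regression with unknown covariance. Exact constants are known for estimating the whole vector under an isotropic design [15] and for detecting a sparse mixture [8, 6]. Those problems have different thresholds from ours.

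We borrow several ideas. Duality between estimators and pairs of priors is developed in [7, 13], and [13] uses complex analysis to solve the resulting extremal problems. Decomposing a sparse signal into small clusters of strongly correlated variables is the basis of graphlet screening [11]. Our control of weak correlations adapts the fingerprint idea of Kleitman and Winston [12]. The use of approximate inverses without sparsity of $\Sigma^{-1}$ follows [10].

## 4. Organization of the paper

Section 6 defines the function $t$ and gives its statistical meaning. Section 7 contains the estimator, the lower and upper bounds, and examples. Section 8 concludes. The proofs are in Sections 9–12.

## 5. Notation

We put $L:=\log p$. The density of $\mathcal N(0,1/L)$ is $\phi_L$, and $\delta_t$ is the point mass at $t$. The reflection of a measure $\rho$ about zero is $\check\rho$. Vectors indexed by a subset are extended by zeros. For a matrix, $\|A\|$ is the operator norm and $\|A\|_{(k)}:=\max_{|S|\le k}\|A_{SS}\|$. Constants $c,C$ do not depend on $n$ and may change between occurrences. All selections are made measurably.

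## 6. The resolution threshold

Suppose that $e^{aL}$ signals are placed among $e^{(2a+b)L}$ positions and observed with noise $\mathcal N(0,1/L)$. We need the amplitude above which signals can be counted, up to an error $o(e^{aL})$, when the other amplitudes are arbitrary.

**Definition 1.** For $a,b\ge0$ and $\zeta=x+iy$, let
$$Q_{a,b}(\zeta):=\tfrac12\{y^2+\min(x^2-b,a)\}.$$
Let $\mathcal A(a,b)$ be the set of subharmonic functions $u$ on $\mathbb C$ with $u\le Q_{a,b}$ everywhere and $u\le0$ on $\mathbb R$. Call $t\ge0$ *reachable* if $\sup_{u\in\mathcal A(a,b)}u(t)=0$. The *resolution threshold* $t(a,b)$ is the infimum of the reachable points.

**Lemma 1.** *The function $t^2$ is continuous, convex and homogeneous of degree one on $[0,\infty)^2$. It is non-increasing in $a$ and non-decreasing in $b$. Moreover,*
$$\max\{\sqrt{4b/\pi},\ \sqrt{2b}-\sqrt a\}\le t(a,b)\le\sqrt{2b},\qquad \lim_{a\to\infty}t(a,1)^2=4/\pi.$$

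Put $\kappa(\alpha):=t(\alpha/(1-2\alpha),1)^2$. Then $\kappa(0)=2$ and $\kappa(\alpha)\to4/\pi$ as $\alpha\uparrow1/2$. Convexity of $t(\cdot,1)^2$ gives $\kappa(\alpha)<2$ for all $\alpha>0$.

The next lemma provides a statistic that recognizes amplitudes above the threshold in expectation. We call it a *gate*.

**Lemma 2.** *Let $a\ge0$, $b>0$ and $t'>t(a,b)$. There are $c>0$ and even real functions $f=f_L$ with the following properties as $L\to\infty$, uniformly in $|\sigma-1|\le c$. Let $Z_\mu\sim\mathcal N(\mu,\sigma^2/L)$ and $F(\mu):=\mathbb Ef(Z_\mu)$.*

1. *$\|f\|_\infty^2\le\max(1,e^{(a-c)L})$, and $\mathbb Ef(Z_\mu)^2\le e^{-(b+c)L}$ for $|\mu|\le c$.*
2. *$0\le F\le2$, and $F(\mu)\to1$ uniformly in $|\mu|\ge t'$.*
3. *$F(0)=o(1)$, and $|F(\mu)-F(0)|\le o(1)\mu^2$ uniformly in $|\mu|\le c$.*

Below the threshold, a signal can be masked by a small proportion of other signals. Let $w(r):=(2/\pi)(1+r^2)^{-2}$, which is a probability density with finite variance.

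**Lemma 3.** *Let $a,b,\eta>0$ and $0\le t<t(a,b)$. Put $D_L:=e^{bL}\phi_L+e^{-aL}w$. For all large $L$ there is a finitely supported signed measure $\rho$ with*
$$\int(1+\mu^2)\,d|\rho|(\mu)\le\eta,\qquad \int\frac{\{(\delta_t-\rho)*\phi_L\}^2}{D_L}\le\eta^2.$$

## 7. Dense functionals in linear regression

Fix $\Lambda\ge1$. Let $\mathcal S$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/\Lambda,\Lambda]$, and let
$$\mathcal B(s):=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_2\le\Lambda\}.$$
We work under three conditions.

**(A1)** We observe $X$ and $Y=X\beta+\epsilon$. The $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\epsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Here $\Sigma\in\mathcal S$ and $\beta\in\mathcal B(s)$.

**(A2)** We have $s\to\infty$, $\log s/\log p\to\alpha\in[0,1/2)$ and $s\log p/n\to0$.

**(A3)** The known loading vector is normalized so that $\|\xi\|_\infty\le1$.

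### 7.1 Methodology

Within the sub-model $S$, the worst possible sub-direction in the sense of [9] is proportional to
$$g_S:=\Sigma_{SS}^{-1}\xi_S/|S|.$$
It satisfies $g_S^T\Sigma g_S=V(S)^2\le\Lambda/|S|$. If $x$ is supported on $S$, then $g_S^T\Sigma x=\xi^Tx/|S|$.

Our estimator starts from a pilot $\bar\beta$. The pilot is chosen so that the rescaled error $x\approx\sqrt{n/L}(\beta-\bar\beta)$ consists essentially of small clusters that do not interact. We then approximate $\xi^Tx$ by a sum $\sum_i\Phi_i(\Sigma x)$ of functions of boundedly many coordinates. This approximation omits only clusters that contribute at most about $B$ per coefficient.

Each $\Phi_i$ vanishes unless one contrast $a_i^T\Sigma x$, with $a_i$ proportional to some $g_S$, exceeds its resolution threshold. The estimator has the form
$$\xi^T\bar\beta+\sqrt{\frac L{n_1}}\sum_i\Phi_i(Z')\{f_i(a_i^TZ)-f_i(a_i^TZ^0)\}.\tag{4}$$
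Here $Z$ and $Z'$ are estimates of $\Sigma x$ from separate sub-samples, $Z^0$ is a centred copy of $Z$, and the $f_i$ are gates. The vector $Z$ uses $n_1\sim n$ observations. Section 12 gives the full construction.

### 7.2 Main results

Write $B=B(\xi,\Sigma)$ as in (3), and $r_n:=s\sqrt{\log p/n}$. We begin with the lower bound, in which the estimator may depend on $\Sigma$.

**Theorem 1.** *Assume (A1)–(A3). For every sequence $(\xi,\Sigma)$,*
$$\inf_T\sup_{\beta\in\mathcal B(s)}\mathbb E(T-\xi^T\beta)^2\ge(B^2-o(1))\,r_n^2.$$
*Moreover, for every $\delta>0$,*
$$\inf_T\sup_{\beta\in\mathcal B(s)}\mathbb P\{|T-\xi^T\beta|\ge(B-\delta)r_n\}\ge\tfrac12-o(1).$$

One estimator attains this bound for all covariance matrices simultaneously.

**Theorem 2.** *Assume (A1)–(A3). There is an estimator $\hat T$, depending only on the data and on $(\xi,s,\alpha,\Lambda)$, such that uniformly in $\xi$, $\Sigma\in\mathcal S$ and $\beta\in\mathcal B(s)$,*
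$$\mathbb E(\hat T-\xi^T\beta)^2\le(B^2+o(1))\,r_n^2$$
*and $\mathbb P\{|\hat T-\xi^T\beta|>(B+\delta)r_n\}\to0$ for every $\delta>0$.*

Call $\xi$ *dense* if, for some fixed $c>0$, at least $p^{2\alpha+c}$ loadings exceed $c$ in absolute value. Singletons then give $B^2\ge c^3/\Lambda$. Hence the minimax risk is asymptotically equivalent to $B^2r_n^2$, and $\hat T$ is asymptotically efficient in the minimax sense.

The proof also provides a consistent estimator of $B$. Thus $Br_n$ is, to first order, the smallest half-length of a uniformly valid confidence interval at any fixed level above $1/2$.

### 7.3 Examples

*Moderate correlation.* Let $\xi=(1,\dots,1)^T$, and let $\Sigma\in\mathcal S$ have unit diagonal and smallest eigenvalue at least $1/2$. Singletons have $V=1$, and all other sets have $V^2\le2/|S|\le1$. The minimax risk is therefore equivalent to
$$\kappa(\alpha)\,s^2\log(p/s^2)/n.\tag{5}$$
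Correlation costs nothing here, although it inflates the parametric bounds $(\Sigma^{-1})_{jj}$.

*Autoregressive design.* Keep this $\xi$ and take $\Sigma_{jk}=\varrho^{|j-k|}$, with $|\varrho|<1$ fixed. If successive elements of $S$ have gaps $d_1,\dots,d_{k-1}$, the Markov property gives
$$\xi_S^T\Sigma_{SS}^{-1}\xi_S=1+\sum_{i<k}\frac{1-\varrho^{d_i}}{1+\varrho^{d_i}}.$$
Since $(k-1)/k^2\le1/4$, a singleton or a pair of neighbours maximizes $V$. There are $\lfloor p/2\rfloor$ disjoint maximizers. The minimax risk is thus (5) multiplied by
$$\max\Big\{1,\frac1{2(1+\varrho)}\Big\}.$$
At $\varrho=-1/2$, the least favourable signals change from isolated coefficients to pairs.

*Mean response at a new point.* Let $\Sigma=I$ and condition on an independent $x_{\rm new}\sim\mathcal N(0,I)$. Take $\xi=x_{\rm new}/\|x_{\rm new}\|_\infty$. Then $v_m$ is the $m$-th largest $|\xi_j|$, so $v_m^2=1-\log m/L+o_P(1)$ uniformly in $m$. The minimax risk for $x_{\rm new}^T\beta$ is
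$$\Big\{2\max_{0\le b\le1-2\alpha}(1-2\alpha-b)\,t(\alpha,b)^2+o_P(1)\Big\}\frac{s^2\log^2p}{n}.$$
For $\alpha=0$ the constant equals one.

### 7.4 Discussion of the conditions

When $\alpha<1/2$, the condition $s\log p=o(n)$ is the one needed to estimate $\beta$ consistently. We do not need the condition $s=o(\sqrt n/\log p)$ of the parametric theory. The error in (1) is a bias that cannot be removed, and it dominates the cost of learning the design.

Unlike the linear-model Cramér–Rao bounds of [9], our results require an upper bound on the spectrum of $\Sigma$. As in [9], the data are Gaussian, the noise variance is one, and the sparsity bound is known. The bound on $\|\beta\|_2$ is used only to pass from convergence in probability to mean squared error.

## 8. Conclusions

Dense functionals have an exact efficiency bound. Worst possible sub-directions still determine it, but they act in large numbers. What matters is how much each contributes per non-zero coefficient, and how many disjoint ones the design offers.

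*Extensions.* Our pilot searches over sparse supports, so we make no claim of polynomial running time. Whether the bound can be attained in polynomial time for all $\Sigma\in\mathcal S$ remains open. We also know no closed form for $t(a,b)$ when $a,b>0$.

# Supplement: proofs

## 9. Auxiliary results

We use three published facts.

**(F1)** If $\hat\Sigma$ is the Gram matrix of $m$ rows and $kL=o(m)$, then $\|\hat\Sigma-\Sigma\|_{(k)}=o_P(1)$. For large $m$, this norm exceeds $1/(2\Lambda)$ with probability at most $2e^{-cm}$. This is [18, Theorem 4.6.1] with a union bound over supports.

**(F2)** If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(\zeta_0)>-\infty$, there is an entire function $P$ with
$$|P(\zeta_0)|^2=e^{\varphi(\zeta_0)},\qquad\int_{\mathbb C}|P|^2e^{-\varphi}(1+|\zeta-\zeta_0|^2)^{-2}\le C,$$
where $C$ is absolute. This is the Ohsawa–Takegoshi theorem [5] for one point.

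**(F3)** On a plane domain with non-polar boundary, a subharmonic function that is bounded above, and has upper limit at most zero at every finite boundary point, is non-positive [14, Theorem 3.6.9].

We also need a standard consequence of the Hermite expansion.

**Lemma 4.** *Let $U_i\in\mathbb R^d$ be jointly Gaussian and centred, with $\operatorname{cov}(U_i,U_j)=\Gamma_{ij}I_d$ for a correlation matrix $\Gamma$. Then, for square-integrable $h_i$,*
$$\operatorname{var}\sum_ih_i(U_i)\le\|\Gamma\|\sum_i\operatorname{var}h_i(U_i).$$

*Proof.* The orthonormal Hermite polynomials satisfy $\mathbb EH_k(U_i)H_l(U_j)=1_{k=l}\Gamma_{ij}^{|k|}$. By the Schur product theorem, every entrywise power of $\Gamma$ of order at least one has norm at most $\|\Gamma\|$. Expand each $h_i$ and sum over the multi-indices $k\ne0$. ∎

## 10. Proofs for Section 6: The resolution threshold

### 10.1 Elementary properties

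Monotonicity is immediate. Homogeneity follows from the map $u\mapsto\lambda^2u(\cdot/\lambda)$. Since $Q_{a,b}(t)<0$ when $t^2<b$, we have $t(a,b)^2\ge b$.

For an upper bound, let $g(x)=(x^2-b)/2$ for $|x|\le\sqrt{b/2}$, and $g(x)=-(\sqrt{2b}-|x|)_+^2/2$ otherwise. This function is $C^1$ with $g''\ge-1$. Hence $y^2/2+g(x)$ belongs to $\mathcal A(0,b)$, and $t(a,b)^2\le2b$.

Given $u\in\mathcal A(a,b)$, replace it by $(y^2-b)/2$ on $\{x\le0\}$ and by $\max\{u,(y^2-b)/2\}$ on $\{x>0\}$. Since $u\le(y^2-b)/2$ on the imaginary axis, the result is subharmonic by the gluing theorem [14, Theorem 2.4.5]. It is non-positive on $\mathbb R$, no smaller than $u$ on $[0,\infty)$, and bounded by
$$Q^+_{a,b}(\zeta):=\tfrac12\{y^2+\min(x_+^2-b,a)\}.\tag{6}$$
As $Q^+_{a,b}$ is non-decreasing in $x$, translates to the right remain in $\mathcal A(a,b)$. So every $t>t(a,b)$ is reachable.

The function $Q_{a,b}$ is concave in $(a,b)$. Taking convex combinations of admissible functions therefore shows that $t^2$ has convex sublevel sets. Being non-negative and homogeneous of degree one, $t^2$ is convex. In particular, it is continuous on $(0,\infty)^2$.

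### 10.2 Proof of Lemma 2

Assume first that $a>0$. By continuity, choose $0<a_1<a$, $b_1>b$ and $t(a_1,b_1)<t_1<t'$. Let $\gamma>0$ be small. By (6), there is a subharmonic $u\le Q^+:=Q^+_{a_1,b_1}$ with $u\le0$ on $\mathbb R$ and $u(t_1)\ge-\gamma^2$. Applying (F3) on two strips gives $u\le C|y|$ for $|y|\le1$.

*Step 1: an entire kernel.* Take $P$ from (F2), with $\varphi=Lu$ and $\zeta_0=t_1$. Put
$$\Psi(\zeta):=P(\zeta)\overline{P(\bar\zeta)}\,e^{-\gamma L(\zeta-t_1)^2}.$$
This function is entire and non-negative on $\mathbb R$. The sub-mean inequality for $|P|^2$, on discs of radius $1/\{L(1+|\zeta|)\}$, gives
$$|\Psi(\zeta)|\le CL^2(1+|\zeta|)^6\exp\{LQ^+(\zeta)+\gamma Ly^2-\gamma L(x-t_1)^2\}.\tag{7}$$
When $|y|\le1/L$, the same bound holds with $Q^+$ replaced by zero, because $u\le C|y|$.

Cauchy's estimate now gives $|\Psi'|\le CL^3$ on $[t_1-1,t_1+1]$. Since $\Psi(t_1)\ge e^{-\gamma^2L}$, for large $L$ we have
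$$I_L:=\int_{\mathbb R}\Psi\ge cL^{-3}e^{-2\gamma^2L}\ge e^{-3\gamma^2L}.$$
Let $d=(t'-t_1)/2$ and require $3\gamma<d^2$. Then the probability density $\Psi/I_L$ has mass $o(1)$ outside $[t_1-d,t_1+d]$.

*Step 2: deconvolution.* Put $L_0=(1+4\gamma)L$ and
$$k(r):=\sqrt{\frac{L_0}{2\pi}}\int\Psi(x+iy)\,e^{L_0(x+iy-r)^2/2}\,dy.$$
By (7), the integral converges and, by Cauchy's theorem, does not depend on $x$. Taking $x=r$ shows that $k$ is real. A contour shift shows that its Fourier transform is $\hat\Psi(\omega)e^{\omega^2/(2L_0)}$. Thus $k*\phi_{L_0}=\Psi$. For every $x$, (7) also gives
$$|k(r)|\le CL^2(1+|x|)^6e^{-\gamma L(x-t_1)^2}\exp\Big\{\frac L2\min(x_+^2-b_1,a_1)+\frac{L_0}2(x-r)^2\Big\}.$$
Define
$$f(r):=I_L^{-1}\Big(\int_{-\infty}^rk+\int_{-\infty}^{-r}k\Big).$$
Using the bound on $k$ with $x=r$, and with $x=r-r_+/2$, we obtain
$$|f(r)|\le e^{4\gamma^2L}\min\big\{e^{a_1L/2},\ e^{L\{(1+2\gamma)r^2/4-b_1/2\}}\big\}.\tag{8}$$

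*Step 3: the three properties.* Fix $r_0$, depending only on $a$ and $b$, such that $\mathbb P(|Z_\mu|>r_0)\le e^{-(a+b+1)L}$ for $|\mu|\le1$ and $\sigma\le2$. Suppose $|\mu|,|\sigma-1|\le c$. On $[-r_0,r_0]$, (8) bounds $f^2$ times the density of $Z_\mu$ by $C\sqrt L\exp\{-L(b_1-O(\gamma+c))\}$. Outside this interval, use the first bound in (8). Choosing $\gamma$ and then $c$ small proves property 1.

For small $c$ we have $\sigma^2/L\ge1/L_0$. Hence
$$F(\mu)=\mathbb P(\Xi\le\mu)+\mathbb P(\Xi\le-\mu),$$
where $\Xi$ is a draw from $\Psi/I_L$ plus an independent $\mathcal N(0,\sigma^2/L-1/L_0)$ variable. Since $\mathbb P(|\Xi|<t')\to1$, property 2 follows.

Finally, $F$ is even, and differentiating the Gaussian density gives $|F''(\mu)|\le CL\{\mathbb Ef(Z_\mu)^2\}^{1/2}$. So property 1 implies property 3.

*Step 4: the case $a=0$.* We first show that, for $a>0$,
$$t(a,b)\ge\sqrt{2b}-\sqrt a.\tag{9}$$
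Otherwise, choose $t'>t(a,b)$ and $r_1$ with $t'+\sqrt a<r_1<\sqrt{2b}$, and take the gate just constructed with $\sigma=1$. For $r\le r_1$ we have $\phi_L(r-t')/\phi_L(r)\le e^{Lr_1^2/2}$. Split the integral defining $F(t')$ at $r_1$ and use Cauchy–Schwarz on the lower part. This gives
$$F(t')\le e^{-bL/2+Lr_1^2/4}+e^{aL/2-L(r_1-t')^2/2}\to0,$$
contradicting property 2.

By (9) and monotonicity, $t(0,b)=\sqrt{2b}$. For $a=0$ we may therefore take $f(r)=1\{|r|>r_2\}$ with $\sqrt{2b}<r_2<t'$. ∎

### 10.3 Proof of Lemma 3

Suppose the claim fails for arbitrarily large $L$. Consider the symmetric convex set of functions $\rho*\phi_L$ with $\rho$ finitely supported and satisfying the first constraint. Its distance from $\phi_L(\cdot-t)$ in $L^2(dr/D_L)$ is at least $\eta$. By separation there is a unit vector $e$ in this space such that the entire function
$$F(\zeta):=\int e(r)\,\phi_L(r-\zeta)\,\frac{dr}{D_L(r)}$$
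satisfies
$$F(t)\ge\eta+\eta\sup_{x\in\mathbb R}\frac{|F(x)|}{1+x^2}.$$
Cauchy–Schwarz gives
$$|F(\zeta)|^2\le e^{Ly^2}\int\frac{\phi_L(r-x)^2}{D_L(r)}\,dr\le e^{Ly^2}\min\{e^{L(x^2-b)},\ C\sqrt L(1+x^2)^2e^{aL}\}.$$
Now use $(1+x^2)e^{-x^2}\le1$ and $y^2\le2Q_{a,b}+b$. For large $L$, the last two displays show that
$$u_L(\zeta):=\frac1{L+2}\log\left|\frac{F(\zeta)e^{-\zeta^2}}{L\,F(t)}\right|$$
belongs to $\mathcal A(a,b)$. But $u_L(t)=-(t^2+\log L)/(L+2)\to0$. So $t$ is reachable, a contradiction. ∎

### 10.4 Proof of Lemma 1

Continuity on the boundary of the quadrant follows from (9) and $b\le t^2\le2b$. Only the statements about $4/\pi$ remain, and we may take $b=1$.

Put $t_*=2/\sqrt\pi$, $x_0=t_*/\sqrt2$ and $\Omega=\{x>0,\ x^2-y^2>x_0^2\}$. On $\Omega':=\Omega\setminus[t_*,\infty)$ define, with the principal square root,
$$u_*(\zeta):=\frac{x_0^2-1}2+\operatorname{Re}\int_{x_0}^{\zeta}\sqrt{t_*^2-\omega^2}\,d\omega.$$
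On $\partial\Omega$ we have $\sqrt{t_*^2-\zeta^2}=\bar\zeta$. Hence $u_*$ agrees there, to first order, with $(|\zeta|^2-1)/2$.

Direct integration gives $u_*(t_*)=\pi t_*^2/8-1/2=0$. The square root has imaginary boundary values on $[t_*,\infty)$, so $u_*$ extends continuously by zero to this slit. Its $y$-derivative has the sign of $y$, so the slit carries a non-negative Laplacian.

Extend $u_*$ to $-\Omega$ by reflection, and elsewhere by $(|\zeta|^2-1)/2$. The result is subharmonic, non-positive on $\mathbb R$, and strictly negative on $[0,t_*)$.

In $\Omega$, the inequality $\operatorname{Re}\sqrt{t_*^2-\zeta^2}\le x$ reduces after squaring to $x^2-y^2\ge x_0^2$. Thus $0\le\partial_xu_*\le x$ for all $x\ge0$. Consequently $g:=u_*-y^2/2$ satisfies
$$-\tfrac12\le g\le\tfrac12(x^2-1),\qquad|\partial_xg|\le|x|.\tag{10}$$

If $u\in\mathcal A(a,1)$, then $u-u_*$ is subharmonic on $\Omega'$. It is at most $(a+1)/2$ by (10), and non-positive on the boundary. By (F3), $u\le u_*$ on $\Omega'$. This inequality also holds on $[0,x_0]$, so $t(a,1)\ge t_*$.

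Conversely, fix $\eta\in(0,1)$. Choose a smooth, even, compactly supported function $\chi$ with $0\le\chi\le1-\eta$, with $\chi=1-\eta$ on $[-2,2]$, and with
$$2|x\chi'|+(1+x^2)|\chi''|\le\eta.$$
A sufficiently slowly varying function of $\log|x|$ will do. By (10), $u:=y^2/2+\chi(x)g$ satisfies, as a distribution,
$$\Delta u=1-\chi+\chi\Delta u_*+2\chi'\partial_xg+\chi''g\ge0.$$
By (10) again, $u\in\mathcal A(a,1-\eta)$ for large $a$. Since $u(t_*)=0$, we get $t(a,1-\eta)\le t_*$. Use homogeneity and let $\eta\downarrow0$. ∎

## 11. Proofs for Section 7: The lower bound

*Proof of Theorem 1.* Let $m$ attain the maximum in (3). By passing to subsequences, we may assume $v_m\to v$ and $b_m\to b$, so that $B\to v\,t(\alpha,b)$. There is nothing to prove unless $v,b>0$.

Fix $0<t<t(\alpha,b)$ and $0<\eta<\min(t,1/3)$. By continuity, choose $a'>\alpha$ and $0<b'<b$ with $t<t(a',b')$.

*Step 1: sub-directions.* The disjoint sets defining $v_m$ have bounded size, since $V(S)^2\le\Lambda/|S|$. Keep those of the most frequent size $k$, and again call their number $m$. We still have $m/s^2=p^{b+o(1)}$.

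Put $h_i=g_{S_i}/V(S_i)$. Then $h_i^T\Sigma h_i=1$ and $k(v-o(1))\le\xi^Th_i\le C$. Since the supports are disjoint, the correlation matrix $(h_i^T\Sigma h_j)$ has norm at most $\Lambda^2$.

*Step 2: priors.* Take $\rho=\rho^+-\rho^-$ from Lemma 3 with parameters $(a',b')$. Define
$$G:=\delta_t+\rho^-+\check\rho^{\,+},\qquad\nu:=G-\check G=(\delta_t-\rho)-(\delta_{-t}-\check\rho).$$
The measure $G$ has mass at most $1+\eta$, first moment at least $t-\eta$, and bounded second moment. With $q:=(1-3\eta)s/(km)$, let
$$\Pi^\circ:=q_0\delta_0+q\eta\,w(r)\,dr,\qquad\Pi_\vartheta:=\Pi^\circ+q\Big(\frac{1+\vartheta}2G+\frac{1-\vartheta}2\check G\Big),\quad|\vartheta|\le1.$$
Here $q_0\to1$ is chosen to make the total mass one. Draw $\theta_1,\dots,\theta_m$ independently from $\Pi_\vartheta$ and set
$$\beta=\lambda\sum_i\theta_ih_i,\qquad\lambda^2:=\frac L{(1+\eta)n}.$$

The expected number of non-zero $\theta_i$ is at most $(1-\eta)s/k$, and $\sum_i\mathbb E\theta_i^2=O(s)$. By the Chebyshev and Markov inequalities, under $\vartheta=\pm1$ we have, with probability tending to one,
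$$\beta\in\mathcal B(s),\qquad\pm\xi^T\beta\ge r_*:=\lambda s\{(1-3\eta)(t-\eta)v-o(1)\}.\tag{11}$$

*Step 3: the two mixtures are indistinguishable.* For a test $\psi(X,Y)\in[0,1]$,
$$\frac d{d\vartheta}\mathbb E_\vartheta\psi=\frac q2\sum_i\int\mathbb E_\vartheta[\psi\mid\theta_i=\mu]\,d\nu(\mu).\tag{12}$$
Put
$$U_i:=Xh_i,\qquad y_i:=\theta_i+\frac{U_i^T\epsilon}{\lambda\|U_i\|_2^2},\qquad A_i:=\{\|U_i\|_2^2\le(1+\eta)n\}.$$
Given $X$, the difference $y_i-\theta_i$ has a centred Gaussian density $\varphi_i$. Its variance is at least $1/L$ on $A_i$. Let $\iota_i$ indicate that $\theta_i$ was drawn from the component $\Pi^\circ$, and define
$$\ell_i:=1_{A_i}\,\iota_i\,\frac{q\,(\nu*\varphi_i)(y_i)}{(\Pi^\circ*\varphi_i)(y_i)}.$$

Condition on $X$ and $(\theta_j)_{j\ne i}$. Then $Y$ is a function of $y_i$ and of the part of $\epsilon$ orthogonal to $U_i$, and the latter is independent of $(\theta_i,\iota_i,y_i)$. On $\{\iota_i=1\}$, the variable $y_i$ has sub-density $\Pi^\circ*\varphi_i$. Therefore
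$$\mathbb E_\vartheta\psi\ell_i=q\int\mathbb E_\vartheta[\psi1_{A_i}\mid\theta_i=\mu]\,d\nu(\mu).$$
Since $\mathbb P(A_i^c)\le e^{-cn}$, the absolute value of (12) is at most
$$\tfrac12\Big\{\mathbb E\Big(\sum_i\ell_i\Big)^2\Big\}^{1/2}+Cse^{-cn}.$$

Now condition on $\epsilon$ instead. The measure $\Pi^\circ$ is even and $\nu$ is odd, so the sign change $(\theta_i,U_i)\mapsto(-\theta_i,-U_i)$ shows that $\mathbb E[\ell_i\mid\epsilon]=0$. The $\ell_i$ are independent given $(X,\epsilon)$, and their conditional means depend only on $(U_i,\epsilon)$. Lemma 4, applied to these means, gives
$$\mathbb E\Big(\sum_i\ell_i\Big)^2\le(1+\Lambda^2)\sum_i\mathbb E\ell_i^2\le(1+\Lambda^2)\,mq^2\int\frac{(\nu*\phi_L)^2}{\Pi^\circ*\phi_L}.\tag{13}$$
In the last step we used that further Gaussian smoothing of both measures decreases the integral, by Cauchy–Schwarz.

Since $w*\phi_L\ge cw$, for some $c'>0$ and large $L$,
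$$\frac{\Pi^\circ*\phi_L}{mq^2}\ge c\Big(\frac m{s^2}\phi_L+\frac ws\Big)\ge e^{c'L}\big(e^{b'L}\phi_L+e^{-a'L}w\big).$$
By Lemma 3 and symmetry, (13) tends to zero. Integrating (12) shows that the laws of $(X,Y)$ under $\vartheta=1$ and $\vartheta=-1$ have total variation distance $o(1)$.

*Step 4: conclusion.* This remains true after conditioning each prior on (11). Every real $T$ satisfies
$$\tfrac12\{(r_*-T)_+^2+(r_*+T)_+^2\}\ge r_*^2.$$
Integrating against the minimum of the two mixture laws bounds the minimax risk below by $(1-o(1))r_*^2$. Considering the sign of $T$ shows that its error is at least $r_*$ with probability at least $1/2-o(1)$ under one of the priors. Let $\eta\downarrow0$ and $t\uparrow t(\alpha,b)$. ∎

## 12. Proofs for Section 7: The upper bound

Fix $\delta\in(0,1/8)$ and put $n_0=\lfloor\delta n\rfloor$. Choose integers $N\to\infty$ with $N=o(L)$ and $NsL=o(n)$. We need a lemma on the pilot and a deterministic approximation lemma.

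### 12.1 The pilot estimator

**Lemma 5.** *Let $\mathcal U$ be a finite family in the Euclidean unit ball, with weights $H(u)$ such that $\sum_ue^{-H(u)}\le1$. From $n_0$ observations one can construct an $s$-sparse $\tilde\beta$ such that, with probability tending to one, $d:=\beta-\tilde\beta$ satisfies*
$$\|d\|_2^2\le\frac{CsL}{n_0},\qquad\Big(\sum_j|u_jd_j|\Big)^2\le C\,\frac{H(u)+\eta_nsL}{n_0}\quad\text{for all }u\in\mathcal U.$$
*Here $C$ depends only on $\Lambda$, and $\eta_n=N/L+1/N\to0$. The convergence is uniform in $\mathcal U$, $\beta$ and $\Sigma$.*

*Proof.* From each $u$, keep the $Ns$ entries of largest absolute value and give them all possible signs. Assign these vectors the weight $H(u)+Ns$. Add $1/2$-nets of the unit spheres of all $2s$-dimensional coordinate subspaces, with weight $3sL$. The resulting family $\mathcal U'$ has $\sum e^{-H}\le2$.

By (F1), we may assume that all principal submatrices of $\hat\Sigma$ of order at most $2Ns$ have spectrum in $[1/(2\Lambda),2\Lambda]$. For $u\in\mathcal U'$, the numbers
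$$M_j:=\min\{w^T\hat\Sigma w-2u^Tw:\|w\|_0\le2js\},\qquad0\le j\le N,$$
are non-increasing and lie in $[-2\Lambda,0]$. Choose $j<N$ with $M_j-M_{j+1}\le2\Lambda/N$, and let $w_u$ attain $M_j$. Then $w_u^T\hat\Sigma w_u=-M_j\le2\Lambda$. Perturbing $w_u$ along any $2s$-sparse vector $d$ shows that
$$|(\hat\Sigma w_u-u)^Td|\le2\Lambda N^{-1/2}\|d\|_2.$$

Let $\tilde\beta$ be an $s$-sparse vector satisfying
$$|w_u^TX^T(Y-X\tilde\beta)|/n_0\le2\{\Lambda(H(u)+s)/n_0\}^{1/2}\quad\text{for all }u\in\mathcal U',$$
and put $\tilde\beta=0$ if the construction fails. Given $X$, a Gaussian union bound shows that $\beta$ is feasible with probability at least $1-4e^{-s}$. In that case,
$$|u^Td|\le4\{\Lambda(H(u)+s)/n_0\}^{1/2}+2\Lambda N^{-1/2}\|d\|_2\quad\text{for all }u\in\mathcal U'.$$
The nets give the first claim. The sign patterns give the second, because the discarded entries of $u$ contribute at most $\sqrt{2/N}\|d\|_2$. ∎

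### 12.2 Approximation by local functions

**Lemma 6.** *Let $C_0\ge1$. There are $D,\eta>0$, depending only on $(\delta,C_0,\Lambda)$, with the following property. Given $\Sigma\in\mathcal S$, $\|\xi\|_\infty\le1$ and any $B\ge0$, one can construct:*

- *sets $J(u)$, indexed by $u\in\{-1,0,1\}^p$, with $|J(u)|\le D\|u\|_0$;*
- *sets $S_i\subset T_i$ with $\xi_{S_i}\neq0$ and $|T_i|\le D$, such that each coordinate lies in at most $D$ of the $T_i$;*
- *$D$-Lipschitz functions $\Phi_i:\mathbb R^p\to[-D,D]$ that depend only on $z_{T_i}$ and vanish when $|g_{S_i}^Tz|\le B+\delta$.*

*For every $s$-sparse $x$ satisfying*
$$\|x\|_2^2\le C_0s,\qquad\|x_{J(u)}\|_2^2+\|(\Sigma x)_{J(u)}\|_2^2\le C_0\|u\|_0+\eta s\quad\text{for all }u,\tag{14}$$
*these objects satisfy*
$$\Big|\sum_i\Phi_i(\Sigma x)-\xi^Tx\Big|\le(B+3\delta)s.$$

*Proof.* We use large integers $K,M,R$ and small numbers $\tau,\theta,\gamma\le1/4$, with $K\tau\le1$. They are fixed at the end.

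*Step 1: construction.* Let $\mathcal G_\tau$ be the graph joining $j\ne k$ when $|\Sigma_{jk}|\ge\tau$. Its degrees are at most $\Lambda^2/\tau^2$. Write $\operatorname{dist}$ for its graph distance. Let $W$ keep the off-diagonal entries of $\Sigma$ that are smaller than $\tau$ in absolute value, and be zero elsewhere.

For each $j$, run coordinate descent on $w^T\Sigma w-2e_j^Tw$, starting at zero. At each step, minimize over a coordinate $k$ with $|(\Sigma w-e_j)_k|>\gamma$, and stop when there is none. The objective is at least $-\Lambda$ and each step lowers it by at least $\gamma^2/\Lambda$. So there are at most $\Lambda^2/\gamma^2$ steps. The objective stays non-positive, so all iterates satisfy $\|w\|_2\le2\Lambda$ and $\|w\|_1\le2\Lambda^2/\gamma$.

Put $\tau'=\min\{\tau,\gamma^2/(2\Lambda^2)\}$ and $R'=\lceil\Lambda^2/\gamma^2\rceil+R+2K$. Each new coordinate other than $j$ is adjacent in $\mathcal G_{\tau'}$ to the current support. The output $w_j$ is therefore supported in the $\mathcal G_{\tau'}$-ball $N_j$ of radius $R'$ around $j$. Let $E$ have rows $(\Sigma w_j-e_j)^T$. Its entries are at most $\gamma$ in absolute value.

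Define $J(u)$ as the union of the $\mathcal G_{\tau'}$-neighbourhood of radius $3R'$ of $\operatorname{supp}u$ and the two sets
$$\{l:|(Wu)_l|\ge\tau\},\qquad\{l:|(E^Tu)_l|\ge\gamma\}.$$
Bounded degrees give bounds on $\|W\|$ and $\|E\|$ that do not depend on $p$. Hence $|J(u)|\le D\|u\|_0$.

List as $S_1,S_2,\dots$ all $\mathcal G_\tau$-connected sets of size at most $K$ on which $\xi$ is not identically zero. Put
$$\omega_i(z):=\min\{1,(|g_{S_i}^Tz|-B-\delta)_+/\delta\},\qquad\chi_j^{(i)}(z):=\max_{l\le i}\Big(\omega_l(z)-\frac{\operatorname{dist}(j,S_l)}R\Big)_+.$$
Set $\chi_j^{(0)}=0$, and let $\chi_j$ denote the maximum over the whole list. Let $\psi_M$ be the projection onto $[-M,M]$ and define
$$\Phi_i(z):=\sum_j\xi_j\,\psi_M(w_j^Tz)\{\chi_j^{(i)}(z)-\chi_j^{(i-1)}(z)\}.$$
Only indices $j$ within distance $R$ of $S_i$ contribute, and $\Phi_i(z)=0$ when $\omega_i(z)=0$. Bounded degrees give the remaining structural properties. By telescoping,
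$$\sum_i\Phi_i(z)=\sum_j\xi_j\psi_M(w_j^Tz)\chi_j(z).$$

From now on, let $x$ be $s$-sparse and satisfy (14). Put $A=\operatorname{supp}x$ and $z=\Sigma x$. Note that $\|x\|_1\le\sqrt{C_0}\,s$.

*Step 2: small entries have little total effect.* Let $(H,h)$ be either $(W,\tau)$ or $(E,\gamma)$. We claim that if $|I|\le C_1s$ and $\|H_{I,A}\|\le C_1$, then
$$\|(Hx)_I\|_1\le C(C_0,C_1)\,(h^{1/4}+\eta^{1/2})\,s.\tag{15}$$

Let $y$ be the sign vector of $(Hx)_I$. Put $g=H^Ty$ and $A'=\{l:|g_l|>\sqrt h\}$. Form $u$ by keeping each entry of $y$ independently with probability $2\sqrt h$.

For $l\in A'$, the variable $\Xi=(H^Tu)_l$ has $|\mathbb E\Xi|\ge2h$. It is a sum of independent terms whose centred versions are bounded by $h$. Writing $\sigma^2$ for its variance,
$$\mathbb E\Xi^4\le8\{(\mathbb E\Xi)^4+3\sigma^4+h^2\sigma^2\}\le24(\mathbb E\Xi^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(|\Xi|\ge h)\ge1/43$, and hence $\mathbb P(l\in J(u))\ge1/43$. Averaging (14) over $u$ yields
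$$\|x_{A'}\|_2^2\le43\,(2C_0C_1\sqrt h+\eta)\,s.$$
Now (15) follows from
$$\|(Hx)_I\|_1=g^Tx\le\sqrt h\|x\|_1+\|g_A\|_2\|x_{A'}\|_2.$$

*Step 3: large clusters.* Call the connected components of the subgraph of $\mathcal G_\tau$ induced on $A$ *clusters*. Let $A_{\rm large}$ be the union of those with more than $K$ elements. Choose a maximal family of disjoint connected $K$-subsets of $A_{\rm large}$, and let $u$ indicate one point from each. Then $\|u\|_0\le s/K$. Every point of $A_{\rm large}$ lies within distance $2K$ of a chosen point, so $A_{\rm large}\subset J(u)$. By (14),
$$\|x_{A_{\rm large}}\|_1\le(C_0/K+\eta)^{1/2}s.\tag{16}$$

*Step 4: small clusters.* Let $I=A\setminus A_{\rm large}$. Between distinct clusters, $W$ agrees with $\Sigma$. Hence $\|W_{I,A}\|\le2\Lambda+K\tau\le2\Lambda+1$, and each small cluster $S$ satisfies
$$z_S=\Sigma_{SS}x_S+(Wx)_S-W_{SS}x_S.$$
Since $\|\Sigma_{SS}^{-1}\xi_S\|_\infty\le\Lambda\sqrt K$, (15) gives
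$$\sum_{S\text{ small}}\big||S|g_S^Tz-\xi_S^Tx_S\big|\le C\sqrt K(\tau^{1/4}+\eta^{1/2}+K\tau)s,$$
where $C$ depends only on $C_0$ and $\Lambda$.

The weights $\chi_j\in[0,1]$ vary by at most $K/R$ within a small cluster. They equal one on $S$ if $|g_S^Tz|\ge B+2\delta$. The cluster sizes sum to at most $s$. Together with (16), these facts give
$$\frac1s\Big|\sum_j\xi_jx_j(1-\chi_j)\Big|\le B+2\delta+C\Big\{K^{-1/2}+\frac KR+\sqrt K(\tau^{1/4}+\eta^{1/2}+K\tau)\Big\}.\tag{17}$$

*Step 5: recovery of the retained coordinates.* Put
$$\mathcal P:=\{j:\chi_j>0\},\qquad\mathcal Q:=\{k:|z_k|\ge\delta/\Lambda\}.$$
Since $\|g_S\|_1\le\Lambda$, each $j\in\mathcal P$ is within $\mathcal G_\tau$-distance $R+K$ of a point of $\mathcal Q$. Let $D_1$ bound the size of a ball of this radius. Then $|\mathcal P|\le D_1|\mathcal Q|\le C_2s$. Neither $D_1$ nor $C_2$ depends on $\theta$, $\gamma$ or $\eta$.

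Let $\mathcal P'=\{j\in\mathcal P:|(Ex)_j|>\theta\}$, and choose a maximal $I\subset\mathcal P'$ whose balls $N_j$ are disjoint. The corresponding $w_j$ have disjoint supports, so $\|E_{I,\cdot}\|\le2\Lambda^2+1$. By (15),
$$\theta|I|\le C_3(\gamma^{1/4}+\eta^{1/2})s,$$
with $C_3$ also independent of $\theta$, $\gamma$ and $\eta$.

By maximality, each $j\in\mathcal P'$ is within $\mathcal G_{\tau'}$-distance $2R'$ of $I$. Its nearby point of $\mathcal Q$ thus belongs to $J(1_I)$. By (14),
$$|\mathcal P'|\le D_1|\mathcal Q\cap J(1_I)|\le D_1(\Lambda/\delta)^2(C_0|I|+\eta s).$$
Since $w_j^Tz=x_j+(Ex)_j$,
$$\sum_j\chi_j|\psi_M(w_j^Tz)-x_j|\le\theta C_2s+2M|\mathcal P'|+C_0s/M.\tag{18}$$

Choose first $K$ and $M$, then $\tau$ and $R$, then $\theta$, then $\gamma$, and finally $\eta$. In this order, the last term of (17) can be made at most $\delta/2$, and the right-hand side of (18) at most $\delta s/2$. ∎

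### 12.3 Proof of Theorem 2

Split the sample into four blocks of size $n_0$ and a fifth of size $n_1=n-4n_0$. All stochastic orders below are uniform in $(\xi,\beta,\Sigma)$.

*Step 1: the covariance.* Using block 1, let $\tilde\Sigma$ minimize $\|\cdot-\hat\Sigma\|_{(Ns)}$ over $\mathcal S$. By (F1),
$$\|\tilde\Sigma-\Sigma\|_{(Ns)}=o_P(1).\tag{19}$$
A tilde marks quantities computed from $\tilde\Sigma$. We have $\max_S|\tilde V(S)-V(S)|=o_P(1)$: use (19) when $|S|\le Ns$, and the bound $\sqrt{\Lambda/|S|}$ otherwise. Hence $\tilde B=B+o_P(1)$.

Apply Lemma 6 to $(\tilde\Sigma,\xi,\tilde B)$, with $C_0$ a sufficiently large constant depending only on $\Lambda$ and $\delta$.

*Step 2: the pilot.* For each sign vector $u\ne0$, take a $1/2$-net of the unit sphere of $\mathbb R^{J(u)}$. Let $\mathcal U$ contain each net point $v$ and also $\tilde\Sigma v/\Lambda$, both with weight $2L\|u\|_0$. For large $p$,
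$$\sum e^{-H}\le\sum_{k\ge1}2(2p)^k5^{Dk}p^{-2k}\le1.$$
Apply Lemma 5 to block 2, and put
$$\hat S:=\operatorname{supp}\tilde\beta,\qquad x:=\sqrt{n_1/L}\,\beta_{\hat S^c}.$$
This vector is $s$-sparse, and $|x_j|\le\sqrt{n_1/L}\,|\beta_j-\tilde\beta_j|$ for every $j$. So (14) holds for $\tilde\Sigma$ with probability tending to one. The required value of $C_0$ does not depend on $D$. On this event, with $\tilde z:=\tilde\Sigma x$,
$$\Big|\sum_i\Phi_i(\tilde z)-\xi^Tx\Big|\le(\tilde B+3\delta)s.\tag{20}$$

Apply Lemma 5 again, to block 3, with a $1/2$-net of the unit sphere of $\mathbb R^{\hat S}$ and weight $2s$. Let $\bar\beta$ be the restriction of the resulting estimator to $\hat S$. Then $x':=\sqrt{n_1/L}(\beta-\bar\beta)$ satisfies
$$\|x'-x\|_2=o_P(\sqrt s),\qquad\|x'-x\|_1=o_P(s).\tag{21}$$

*Step 3: the statistics.* From block 4, form
$$Z':=\sqrt{n_1/L}\,X^T(Y-X\bar\beta)/n_0.$$
Given blocks 1–3, it has mean $\Sigma x'$ and coordinate variances $O_P(1/L)$.

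In block 5, let $\mathbf r=Y-X\bar\beta$, and choose a unit vector $\mathbf r_0\perp\mathbf r$ as a function of $\mathbf r$. Put
$$Z:=\frac{X^T\mathbf r}{\|\mathbf r\|_2\sqrt L},\qquad Z^0:=\frac{X^T\mathbf r_0}{\sqrt L}.$$
Write $d=\beta-\bar\beta$ and $\varsigma^2=1+d^T\Sigma d=1+o_P(1)$. Given blocks 1–4 and $\mathbf r$, Gaussian conditioning yields $Z\sim\mathcal N(z,\Gamma/L)$ and $Z^0\sim\mathcal N(0,\Gamma/L)$, where
$$z=\frac{\|\mathbf r\|_2}{\varsigma^2\sqrt{n_1}}\,\Sigma x',\qquad\Gamma=\Sigma-\frac{\Sigma dd^T\Sigma}{\varsigma^2}.$$
By (19) and (21), every set $T$ of size $O(s)$ determined by blocks 1–3 and $\mathbf r$ satisfies
$$\|(z-\tilde z)_T\|_2+\|(Z'-\tilde z)_T\|_2=o_P(\sqrt s).\tag{22}$$

*Step 4: the gates.* Put $a_i=\tilde g_{S_i}/\tilde V(S_i)$. Then $\|a_i\|_2^2\le\Lambda$, and $a_i^T\Gamma a_i=1+o_P(1)$ uniformly in $i$.

Let $m_i$ be the number of indices $l$ with $\tilde V(S_l)\ge\tilde V(S_i)$, and put $b^{(i)}=(\log m_i/L-2\alpha)_+$. By bounded overlap, at least $m_i/D^2$ of these sets can be chosen pairwise disjoint. Definition (3) and uniform continuity of $t(\alpha,\cdot)$ on bounded intervals give
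$$\tilde V(S_i)\,t(\alpha,b^{(i)})\le\tilde B+o(1).$$

Round $b^{(i)}$ up to a point $\bar b_i$ of a fixed finite grid of positive numbers. Choose the grid so fine that rounding increases $t(\alpha,\cdot)$ by at most $\delta':=\delta/(4\sqrt\Lambda)$. Let $f_i$ be the gate of Lemma 2 for $(\alpha,\bar b_i)$ and $t_i':=t(\alpha,\bar b_i)+\delta'$. Only finitely many gates occur, so one constant $c$ serves for all.

Since $\tilde V(S_i)\le\sqrt\Lambda$, for large $n$ we have
$$\Phi_i(\tilde z)\ne0\ \Longrightarrow\ |a_i^T\tilde z|\ge t_i'+\delta'.\tag{23}$$
By the definition of $m_i$, each grid point $b$ satisfies
$$\#\{i:\bar b_i=b\}\le p^{2\alpha+b}.\tag{24}$$
Let $T_\delta$ be the estimator (4), and let $\hat\Phi$ denote the sum in that formula.

*Step 5: conditional mean and variance.* Continue to condition on blocks 1–4 and $\mathbf r$. Put $\mu_i=a_i^Tz$. With probability tending to one, bounded overlap gives
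$$\sum_i\{\mu_i^2+(a_i^T\tilde z)^2\}=O(s).$$
By (23), the set $\mathcal I:=\{i:|\mu_i|>c\text{ or }\Phi_i(\tilde z)\ne0\}$ then has $O(s)$ elements.

Bounded overlap also bounds the norm of the correlation matrix of the variables $a_i^TZ$. Lemma 4, property 1 of Lemma 2 and (24) bound the conditional variance of $\hat\Phi$ by
$$C\{p^{2\alpha-c}+s\max(1,p^{\alpha-c})\}=o(s^2).$$

Let $F_i$ be the mean function of $f_i$ at $\sigma^2=a_i^T\Gamma a_i$. The conditional mean of $\hat\Phi$ is
$$\sum_i\Phi_i(Z')\{F_i(\mu_i)-F_i(0)\}.$$
By property 3, the indices outside $\mathcal I$ contribute $o(1)\sum_i\mu_i^2=o(s)$.

For the remaining indices, apply (22) with $T=\bigcup_{i\in\mathcal I}T_i$. It shows that replacing $\Phi_i(Z')$ by $\Phi_i(\tilde z)$ changes the sum by $o_P(s)$. It also shows that $|\mu_i-a_i^T\tilde z|\le\delta'$ for all but $o_P(s)$ indices in $\mathcal I$. For each such index, (23) and Lemma 2 imply that either $\Phi_i(\tilde z)=0$ or $F_i(\mu_i)-F_i(0)=1+o(1)$. All terms are bounded, so
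$$\hat\Phi=\sum_i\Phi_i(\tilde z)+o_P(s).$$
Together with (20) and (21), this proves
$$|T_\delta-\xi^T\beta|\le\frac{B+3\delta+o_P(1)}{\sqrt{1-4\delta}}\,r_n.$$
Recall that $B\le\sqrt{2\Lambda}$. Letting $\delta=\delta_n$ tend to zero sufficiently slowly gives the statement in probability.

*Step 6: mean squared error.* Let $\check\beta$ be the least squares estimator over $\mathcal B(s)$, computed from the whole sample. By (F1) and the basic inequality for least squares, outside an event of probability $2e^{-cn}$,
$$\|\check\beta-\beta\|_1\le Cs\|X^T\epsilon/n\|_\infty.$$
On that exceptional event, the error is at most $C\sqrt s$. By the Gaussian maximal inequality applied given $X$, the ratio $|\xi^T(\check\beta-\beta)|/r_n$ therefore has a bounded fourth moment. It is also below a constant $C_4$, depending only on $\Lambda$, with probability tending to one.

Define $\hat T$ by projecting $T_{\delta_n}$ onto the interval
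$$\xi^T\check\beta\pm(C_4+\sqrt{2\Lambda}+1)\,r_n.$$
Then $\hat T=T_{\delta_n}$ with probability tending to one, and $(\hat T-\xi^T\beta)/r_n$ has a bounded fourth moment. The bound on the mean squared error follows by uniform integrability. ∎

## References

1. Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* 28.
2. Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
3. Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
4. Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
5. Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.
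6. Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
7. Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
8. Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
9. Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46. arXiv:1601.00815.
10. Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
11. Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* 15.
12. Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
13. Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
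14. Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
15. Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44. See also Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024), A note on the minimax risk of sparse linear regression, arXiv:2405.05344.
16. van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13.
17. van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
18. Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
19. Xie, J. and Huang, D. (2025, 2026). Minimax and adaptive estimation of general linear functionals under sparsity, arXiv:2509.25595; Linear functional testing with general loadings in sparse regression: separation rates and computational barriers, arXiv:2605.21360.
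20. Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
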